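# Filtered Wirtinger Flow: The Sharp Sample Complexity of Uniform Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deterministic theory of Wirtinger Flow (WF) of Yonel and Yazici assumes that the backprojection of the intensity data concentrates for all signals in $\mathbb C^N$. This forces the number of measurements $M$ to be of order $N^2$. We ask how far $M$ can be reduced by applying a fixed linear filter before backprojecting, or equivalently by minimizing a general quadratic form in the residuals. For complex Gaussian sampling we answer this question up to absolute constants. The smallest concentration constant is of order $\min\{1,N^{5/2}/M^{3/2}\}$, so the threshold is $M\asymp N^{5/3}$. The smallest worst-case condition number of the Hessian at the solution is of order $N^2/M$ up to $M=N^{3/2}$, of order $N^5/M^3$ up to $M=N^{5/3}$, and bounded thereafter. Explicit filters attain these rates. Only indefinite filters improve on the order $N^2/M$. Finally, suitably designed sampling vectors admit a positive semi-definite filter with $M=N^{2\omega/3+o(1)}$, where $\omega$ is the exponent of matrix multiplication. This is below the Gaussian threshold.

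## I. Introduction

### A. Phase Retrieval

In phase retrieval one seeks a signal $x\in\mathbb C^N$ from the intensities
$$y_m=|a_m^Hx|^2,\qquad m=1,\dots,M,$$
where the sampling vectors $a_m\in\mathbb C^N$ are known. Errors are measured by $\operatorname{dist}(z,x)=\min_{|\zeta|=1}\|z-\zeta x\|$.

The data are linear in $xx^H$. With $A_m=a_ma_m^H$, the lifted forward model and its adjoint, the backprojection, are
$$\mathcal A(X)=\big(\operatorname{tr}(A_mX)\big)_{m=1}^M,\qquad \mathcal A^H(c)=\sum_m c_mA_m .$$

### B. Wirtinger Flow

WF [2] runs gradient descent on $\frac1{2M}\|\mathcal A(zz^H)-y\|^2$, starting from a leading eigenvector of $\frac1M\mathcal A^H(y)$. Yonel and Yazici [1] derive exact recovery with a constant step size from one hypothesis. Writing $\mathcal E(X)=X+\operatorname{tr}(X)I$, they require
$$\Big\|\tfrac1M\mathcal A^H\mathcal A(xx^H)-\mathcal E(xx^H)\Big\|\le\delta\|x\|^2\quad\text{for all }x,\tag{1}$$
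with $\delta$ a small constant.

This hypothesis is expensive. Testing it at $x=a_m$ gives $\|a_m\|^4/M\le2+\delta$. Taking traces and summing over an orthonormal basis gives $\sum_m\|a_m\|^4/M\ge(1-\delta)N^2$. Hence every system satisfying (1) has
$$M\ge\frac{1-\delta}{2+\delta}\,N^2.\tag{2}$$
In particular, the statement in the appendix of [1] that $O(N\log N)$ Gaussian samples give (1) uniformly cannot hold.

The proof of (2) relies on the particular map $\frac1M\mathcal A^H$. In imaging one usually filters the data before backprojecting. We therefore ask whether the quadratic cost comes from the measurements or from the absence of a filter.

### C. Related Work and Our Contributions

The failure of restricted isometry for fewer than order $N^2$ Gaussian rank-one measurements is well known [3]–[5]. One remedy replaces the $\ell_2$ norm on the data by the $\ell_1$ norm [3], [4], [6]. Another truncates terms according to the data or the iterate [7]–[9], and gives recovery from $O(N)$ samples. Both abandon the fixed quadratic loss. Condition numbers of the unweighted intensity map are studied in [10]. To our knowledge, no filtered form of (1) was known with $M=o(N^2)$.

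We prove three results.

1. For Gaussian sampling, order $N^{5/3}$ measurements are necessary and sufficient for a filtered form of (1). The lower bound covers every linear reconstruction map.
2. We find the order of the best worst-case condition number among all quadratic losses. It has transitions at $M\asymp N^{3/2}$ and $M\asymp N^{5/3}$.
3. There are sampling vectors for which $O(N^{1.581})$ measurements and a positive semi-definite (PSD) filter suffice.

These results describe the limits of data-independent linear processing. They do not lower the sample complexity of phase retrieval itself.

Several ingredients are borrowed. Our filter is a symmetrized two-step residual correction, an idea from the golfing scheme of Gross [12]. We use a Gram matrix estimate of Bandeira, Maillard, Mendelson and Paquette [13], which rests on [14]. Separating large from small coordinates is a standard device, also used in [13]. The designed system combines Dvoretzky's theorem for Schatten classes [11], [15], polarization of intensities [16], and fast matrix multiplication.

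### D. Notation and Organization of the Paper

Section II defines filtered WF. Section III treats Gaussian sampling, and Section IV designed sampling. Section V contains the proofs, and Section VI concludes.

We write $\mathbb H$ for the real space of Hermitian $N\times N$ matrices, with $\langle X,V\rangle=\operatorname{tr}(XV)$ and $|X|=(X^2)^{1/2}$. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$, $\|\cdot\|_*$ are the Frobenius and nuclear norms. Positive absolute constants $c,C$ may change from line to line. The relation $\asymp$ means equality up to such constants.

## II. Filtered WF in the Lifted Domain

**Definition II.1.** A *filter* is a real symmetric $M\times M$ matrix $F$. It may depend on the sampling vectors, but not on $y$. We set
$$\phi(X,V)=\mathcal A(X)^TF\mathcal A(V),\qquad\phi(X)=\phi(X,X).$$
The filtered loss and its Wirtinger gradient are
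$$f_F(z)=\tfrac12\phi(zz^H-xx^H),\qquad\nabla f_F(z)=\mathcal A^H\big(F(\mathcal A(zz^H)-y)\big)z.$$
The *concentration constant* of $F$ is
$$\delta(F)=\max_{\|x\|=1}\big\|\mathcal A^HF\mathcal A(xx^H)-\mathcal E(xx^H)\big\|.$$

The choice $F=I/M$ gives ordinary WF and condition (1).

A lower bound on $\delta(F)$ only limits one sufficient condition, so we also study the loss directly. Near the solution,
$$f_F(x+h)=\tfrac12\phi(xh^H+hx^H)+O(\|h\|^3).$$

**Definition II.2.** For $x\neq0$ let $T_x=\{xh^H+hx^H:h\in\mathbb C^N\}$. Let $\lambda_-(x)$ and $\lambda_+(x)$ be the minimum and maximum of $\phi(H)$ over $H\in T_x$ with $\|H\|_F=1$. The *worst-case condition number* is
$$\kappa(F)=\sup_{x\ne0}\frac{\lambda_+(x)}{\lambda_-(x)},$$
with $\kappa(F)=\infty$ if some $\lambda_-(x)\le0$.

If $\|x\|=1$ and $x^Hh$ is real, then $2\|h\|^2\le\|xh^H+hx^H\|_F^2\le4\|h\|^2$. Thus $\lambda_+(x)/\lambda_-(x)$ is within a factor 2 of the condition number of the Hessian at $x$, with the phase direction removed. It governs the local rate of constant-step gradient descent, even when the step is tuned to $x$.

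Rescaling the $a_m$ can be absorbed into $F$ by a diagonal congruence. Except in Section IV and its proof, we therefore take $\|a_m\|=1$. In the *Gaussian model* the $a_m$ are then independent and uniform on the unit sphere of $\mathbb C^N$.

## III. Main Results

We first check that the recovery principle of [1] survives filtering.

**Lemma III.1.** *Suppose $\delta=\delta(F)\le1/40$ and $x\ne0$. Let $\lambda_0$ be the largest eigenvalue of $\mathcal A^H(Fy)$, with unit eigenvector $v_0$. Set*
$$z_0=\sqrt{\lambda_0/2}\;v_0,\qquad z_{k+1}=z_k-\frac{\nabla f_F(z_k)}{5\|z_0\|^2}.$$
*Then $\operatorname{dist}(z_k,x)\le2\delta\,(7/8)^k\|x\|$ for all $k$.*

*Proof.* See Section V-A.

Our lower bounds are deterministic. Put $Q_m=A_m-I/N$ and $R_m=A_m+I/N$, and let $G_{ml}=\langle Q_m,Q_l\rangle$.

**Condition III.1.** $\|G-I\|\le\sigma\le1/2$ and $\sum_mR_m\preceq bI$.

Note that $b\ge1$. The Appendix verifies this condition for the Gaussian model with $\sigma=C\sqrt M/N$ and $b=41M/N$.

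**Lemma III.2.** *Assume Condition III.1. If $\mathcal B:\mathbb R^M\to\mathbb H$ is linear and $\|\mathcal B\mathcal A(xx^H)-\mathcal E(xx^H)\|\le\delta$ for all unit $x$, then*
$$\delta\ge\frac{N^2-M-1}{2N^2+4M+5\sigma M\sqrt N}.$$

*Proof.* See Section V-B.

**Lemma III.3.** *Under Condition III.1, every filter satisfies*
$$\kappa(F)\ge\frac{N}{84\,b\,(1+8b\sigma^2)},$$
*and every PSD filter satisfies $\kappa(F)\ge N/(40b)$.*

*Proof.* See Section V-C.

We now construct filters that match these bounds. Take disjoint index sets $J_1,J_2$ of size $K=\lfloor M/2\rfloor$, with forward models $\mathcal A_1,\mathcal A_2$. A leftover measurement is ignored. Put
$$s=\frac{N(N+1)}K,\qquad\mathcal S_j=s\mathcal A_j^H\mathcal A_j,\qquad\Delta_j=\mathcal S_j-\mathcal E.$$
Since $\mathcal E^{-1}(X)=X-\frac{\operatorname{tr}X}{N+1}I$, the matrix $\Gamma=\mathcal A_1\mathcal E^{-1}\mathcal A_2^H$ has entries $|a_m^Ha_l|^2-\frac1{N+1}$. For $\beta\ge0$ define
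$$F_\beta=\begin{pmatrix}(1+\beta)sI&-\frac{s^2}2\Gamma\\[2pt]-\frac{s^2}2\Gamma^T&(1+\beta)sI\end{pmatrix}.\tag{3}$$
Expanding $\Delta_1\mathcal E^{-1}\Delta_2=\mathcal S_1\mathcal E^{-1}\mathcal S_2-\mathcal S_1-\mathcal S_2+\mathcal E$ gives
$$\mathcal A^HF_\beta\mathcal A=\mathcal E+\beta(\mathcal S_1+\mathcal S_2)-\tfrac12\big(\Delta_1\mathcal E^{-1}\Delta_2+\Delta_2\mathcal E^{-1}\Delta_1\big).\tag{4}$$

The motivation is as follows. A signal aligned with one sampling vector creates an error of height about $s$ in the backprojection of that half. The other half is independent of that vector, and cancels the error up to a relative accuracy $\sqrt{s/N}$. The remainder $s^{3/2}/\sqrt N$ is small once $M\gg N^{5/3}$. The next lemma gives the uniform estimate.

**Lemma III.4.** *In the Gaussian model with $N^{3/2}\le M\le N^2$, the following holds with probability at least $1-CN^{-2}$. For all $X,V\in\mathbb H$ with $\|X\|_*,\|V\|_*\le1$, we have $\|\mathcal A_jX\|\le C$ for $j=1,2$, and*
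$$\big|\langle\Delta_1X,\mathcal E^{-1}\Delta_2V\rangle\big|\le\frac{Cs}{\sqrt N}\Big(1+\sqrt s\,\|\mathcal A_1X\|+\sqrt s\,\|\mathcal A_2V\|\Big).\tag{5}$$

*Proof.* See Section V-D.

Together these lemmas give the main result.

**Theorem III.1.** *There are absolute constants $C_0,c_0>0$ such that, in the Gaussian model with $C_0N\le M\le c_0N^2$, the following hold with probability at least $1-CN^{-2}$.*

*(i) The best concentration constant is*
$$\inf_F\delta(F)\asymp\min\Big\{1,\frac{N^{5/2}}{M^{3/2}}\Big\}.$$
*The lower bound remains valid if $\mathcal A^HF$ is replaced by any linear map $\mathbb R^M\to\mathbb H$.*

*(ii) The best worst-case condition number is*
$$\inf_F\kappa(F)\asymp\begin{cases}N^2/M,&M\le N^{3/2},\\ N^5/M^3,&N^{3/2}\le M\le N^{5/3},\\ 1,&M\ge N^{5/3}.\end{cases}$$

*(iii) Among PSD filters, $\inf_{F\succeq0}\kappa(F)\asymp N^2/M$ throughout the range.*

*Proof.* See Section V-E.

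The theorem and its proof have the following consequences.

- With $M=\lceil CN^{5/3}\rceil$ and the filter $F_0$, Lemma III.1 recovers every signal at a dimension-free rate, without truncation.
- If $M=o(N^{5/3})$, no quadratic loss in the residuals has a bounded condition number at all signals.
- For $N^{3/2}\ll M\ll N^2$, every order-optimal filter is indefinite. Its loss is still nonnegative, because $zz^H-xx^H$ always lies in one of the spaces of Definition II.2.

## IV. Designed Sampling Vectors

Lemmas III.2 and III.3 use the near orthogonality of the $Q_m$. If we may choose the sampling vectors, both obstructions can be avoided.

Let $\omega$ be the exponent of matrix multiplication over $\mathbb C$. For every $\varepsilon>0$ and $n$ there is an identity
$$UV=\sum_{j=1}^r\alpha_j(U)\beta_j(V)W_j\qquad(U,V\in\mathbb C^{n\times n}),\tag{6}$$
with linear forms $\alpha_j,\beta_j$, fixed matrices $W_j$, and $r\le C_\varepsilon n^{\omega+\varepsilon}$ [17, Ch. 15].

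**Theorem IV.1.** *For every $\delta\in(0,1)$, $\varepsilon>0$ and $N$, there exist*
$$M\le C_{\delta,\varepsilon}N^{2\omega/3+\varepsilon}$$
*sampling vectors and a PSD filter $F$ with $\delta(F)\le\delta$.*

*Proof.* See Section V-F.

Any bound $\omega<5/2$ beats the Gaussian threshold. The published bound $\omega<2.3714$ [18] gives $M=O(N^{1.581})$. The bound $\omega\le9/4$ of the recent preprint [19] gives $M=N^{3/2+o(1)}$. Conversely, a lower bound $M\ge cN^p$ for all sampling systems and PSD filters would imply $\omega\ge3p/2$.

## V. Proofs

By spectral decomposition, a linear map $\Delta:\mathbb H\to\mathbb H$ with $\|\Delta(xx^H)\|\le\delta$ for all unit $x$ satisfies
$$|\langle\Delta X,V\rangle|\le\delta\|X\|_*\|V\|_*.\tag{7}$$

### A. Proof of Lemma III.1

Assume $\|x\|=1$. Then $\mathcal A^H(Fy)$ is within $\delta$ of $I+xx^H$, so $|\lambda_0-2|\le\delta$. Projecting the eigenvalue equation onto $x^\perp$ bounds that component of $v_0$ by $\delta/(1-\delta)$. Therefore
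$$\operatorname{dist}(z_0,x)\le\frac\delta2+\frac{\sqrt2\,\delta}{1-\delta}\le2\delta\le\frac1{20}.$$
The step $\mu=1/(5\|z_0\|^2)$ lies in $[0.197,0.203]$.

Let $d=\operatorname{dist}(z,x)\le1/20$. Choose the phase of $x$ so that $z=x+h$ with $\|h\|=d$ and $x^Hh$ real. Then $\mathcal E(xh^H+hx^H)x=(I+3xx^H)h$. By (7) and $\|\mathcal E(X)\|\le2\|X\|_*$,
$$\|\nabla f_F(z)-(I+3xx^H)h\|\le4d^2+2d^2(1+d)+\delta(2d+d^2)(1+d)\le0.36\,d.$$
Since $\|I-\mu(I+3xx^H)\|=1-\mu$, the next distance is at most $(1-0.64\mu)d\le\frac78d$. Induction completes the proof. ∎

### B. Proof of Lemma III.2

Define $E_m=\sum_l(G^{-1}-I)_{ml}Q_l$, so that $(Q_m+E_m)$ is the basis dual to $(Q_m)$. We have $\|G^{-1}-I\|\le2\sigma$ and $\|G\|\le3/2$. Hence
$$\|E_m\|_F^2\le6\sigma^2,\qquad\sum_m\psi(E_m)\le4\sigma^2\sum_m\psi(Q_m)\tag{8}$$
for every PSD quadratic form $\psi$ on $\mathbb H$.

Let $\Pi$ be the orthogonal projection onto the span of $I,Q_1,\dots,Q_M$. It has rank $M+1$, and $\mathcal A\Pi=\mathcal A$. For any linear operator $\mathcal T$ on $\mathbb H$,
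$$\operatorname{tr}(\mathcal T\Pi)=\tfrac1N\langle\mathcal TI,I\rangle+\sum_m\langle\mathcal TQ_m,Q_m+E_m\rangle.\tag{9}$$

Put $\Delta=\mathcal B\mathcal A-\mathcal E$. On the kernel of $\Pi$ it equals minus the identity, so
$$\operatorname{tr}(\Delta\Pi)-\operatorname{tr}\Delta=N^2-M-1.$$
The standard orthonormal basis of $\mathbb H$ has $N$ elements of nuclear norm 1 and $N^2-N$ of nuclear norm $\sqrt2$. Thus (7) gives $|\operatorname{tr}\Delta|\le\delta(2N^2-N)$.

Also $\|Q_m\|_*\le2$ and $\|E_m\|_*\le\sigma\sqrt{6N}$. By (7) and (9),
$$|\operatorname{tr}(\Delta\Pi)|\le\delta\big(N+2M(2+\sigma\sqrt{6N})\big).$$
Adding the two bounds proves the lemma. ∎

### C. Proof of Lemma III.3

Assume $\kappa=\kappa(F)<\infty$, so that $\phi$ is positive definite on each $T_x$.

*1) An auxiliary form.* Define the real symmetric bilinear form
$$\tau(X,V)=\sum_{m,l}F_{ml}\,(a_m^HXa_l)(a_l^HVa_m).$$
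For unit $x,v$ write $xv^H=H_1+iH_2$ with $H_1,H_2$ Hermitian. Both lie in $T_x$, and $\|H_1\|_F^2+\|H_2\|_F^2=1$. Direct expansion gives $\tau(xx^H,vv^H)=\phi(H_1)+\phi(H_2)$, which lies in $[\lambda_-(x),\lambda_+(x)]$.

Put $\ell(X)=\frac\kappa N\tau(X,I)$. Summing over an orthonormal basis of vectors $v$ gives $\lambda_+(x)\le\kappa\lambda_-(x)\le\ell(xx^H)$. Consequently
$$0\le\tau(X,V)\le\ell(X)\operatorname{tr}V\qquad(X,V\succeq0).\tag{10}$$
In particular, $\ell$ is monotone, and $\tau$ is monotone in each PSD argument.

*2) Bounds on $\phi$ at arbitrary rank.* We claim that
$$-\tau(\Sigma,\Sigma)\le\phi(Z)\le8\,\ell(\Sigma)\operatorname{tr}\Sigma\qquad\text{whenever }-\Sigma\preceq Z\preceq\Sigma.\tag{11}$$

For any $x,v$, set $p=x+v$ and $q=x-v$. Then $xx^H-vv^H=\frac12(pq^H+qp^H)$, so
$$0\le\phi(xx^H-vv^H)\le\|q\|^2\ell(pp^H).\tag{12}$$
For unit $x,v$, the right side is at most $8\ell(xx^H+vv^H)$. Combining this with $0\le\phi(xx^H)\le\ell(xx^H)$ gives
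$$|\phi(xx^H,vv^H)|\le4\ell(xx^H+vv^H).$$
Now write $Z=\Sigma_+-\Sigma_-$ with $\Sigma_\pm=(\Sigma\pm Z)/2\succeq0$. Decomposing $\Sigma_\pm$ spectrally proves the upper bound in (11).

For the lower bound, take independent circular complex Gaussian vectors $g_\pm$ with covariances $\Sigma_\pm$. By (12) and the Gaussian fourth-moment formula,
$$0\le\mathbb E\,\phi(g_+g_+^H-g_-g_-^H)=\phi(Z)+\tau(\Sigma_+,\Sigma_+)+\tau(\Sigma_-,\Sigma_-)\le\phi(Z)+\tau(\Sigma,\Sigma).$$
This proves (11).

Expanding in an eigenbasis of $Z$ and using $2|z_iz_j|\le z_i^2+z_j^2$ for its eigenvalues gives $\tau(|Z|,|Z|)\le\tau(Z^2,I)$. Hence the quadratic form $\psi(Z)=\phi(Z)+\tau(Z^2,I)$ satisfies
$$\psi(Z)\ge\phi(Z)+\tau(|Z|,|Z|)\ge0.\tag{13}$$

*3) The trace.* Set
$$\rho=\tau(I,I)=\operatorname{tr}(\mathcal A^HF\mathcal A)>0,\qquad L=b\,\ell(I)=\frac{b\kappa\rho}N.$$
We have $-R_m\preceq Q_m\preceq R_m$, $\operatorname{tr}R_m=2$ and $\sum_m\ell(R_m)\le L$. By (10) and (11),
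$$\tfrac1N\phi(I)\le8L,\qquad\sum_m\phi(Q_m)\le16L,\qquad\sum_m\tau(R_m,R_m)\le2L.\tag{14}$$
Formula (9) gives
$$\rho=\tfrac1N\phi(I)+\sum_{m,l}(G^{-1})_{ml}\,\phi(Q_m,Q_l).$$
If $F\succeq0$, the double sum is at most $2\sum_m\phi(Q_m)$. Then $\rho\le40L$, which is the second assertion of the lemma. For general $F$ we obtain
$$\sum_m\phi(Q_m,E_m)\ge\rho-24L.\tag{15}$$

*4) Test matrices.* Since $Q_m^2\preceq R_m$, equations (8), (13) and (14) give
$$\sum_m\big[\phi(E_m)+\tau(|E_m|,|E_m|)\big]\le4\sigma^2(16L+b\rho).\tag{16}$$
Since $|E_m|\preceq\frac1{4b}I+bE_m^2$, equations (8) and (10) give
$$\sum_m\tau(R_m,|E_m|)\le\rho/4+6b\sigma^2L.\tag{17}$$

For $\alpha>0$, apply the lower bound in (11) to $Z=\alpha Q_m-E_m$ and $\Sigma=\alpha R_m+|E_m|$. Summing over $m$ and inserting (14)–(17) yields
$$0\le18\alpha^2L-2\alpha\big(\tfrac34\rho-24L-6b\sigma^2L\big)+4\sigma^2(16L+b\rho).$$
Choose $\alpha=1+8b\sigma^2$. Then $4b\sigma^2\le\alpha/2$, and so
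$$\alpha\rho\le(18\alpha^2+48\alpha+12b\sigma^2\alpha+64\sigma^2)L\le84\alpha^2L.$$
Substituting $L=b\kappa\rho/N$ proves the first assertion. ∎

### D. Proof of Lemma III.4

We may assume that $N$ exceeds an absolute constant. Put
$$\theta=\sqrt{s/N},\qquad\gamma=s/\sqrt N=\theta\sqrt s=\theta^2\sqrt N,\qquad\Lambda=20\log N.$$
The range of $M$ gives $s\ge1$, $\gamma\le C$ and $\theta\Lambda^2\le C$.

*1) Preliminaries.* Let $a$ be uniform on the unit sphere. We use five facts.

**(P1)** $N(N+1)\,\mathbb E(a^HXa)(a^HVa)=\langle\mathcal EX,V\rangle$.

**(P2)** $\mathbb E\exp(Na^HHa)\le\det(I-H)^{-1}$ for Hermitian $H\prec I$. This follows by applying Jensen's inequality to the radial part of a standard complex Gaussian vector. In particular, $\mathbb E\exp(N|a^Hx|^2/2)\le2$ for unit $x$, and $Na^HHa$ has subexponential norm at most $C(\|H\|_F+|\operatorname{tr}H|)$ for every $H\in\mathbb H$.

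**(P3)** The function $a\mapsto a^HHa$ is $2\|H\|$-Lipschitz. By concentration on the sphere, $a^HHa-\operatorname{tr}H/N$ has subgaussian norm at most $C\|H\|/\sqrt N$.

**(P4)** Let $\xi_1,\dots,\xi_K$ be independent with $\mathbb Ee^{\xi_m}\le2$, and let $r\ge\log K$. Then $\sum_m(\xi_m-r)_+\le22N$ except with probability $e^{-20N}$. Indeed $\mathbb Ee^{(\xi_m-r)_+}\le1+2/K$, and Markov's inequality applies.

**(P5)** Fix a $1/4$-net $\mathcal N$ of the unit sphere with $|\mathcal N|\le9^{2N}$. Every $X\in\mathbb H$ equals $\sum_{x\in\mathcal N}\lambda_xxx^H$ with $\sum|\lambda_x|\le2\|X\|_*$. To see this, replace each eigenvector of $X$ by a nearest net point. The remainder has nuclear norm at most $\|X\|_*/2$, and we iterate.

Since $|\mathcal N|^2\le e^{9N}$, failure probabilities $2e^{-20N}$ can be summed over all pairs of net points. We do so below without further comment.

*2) Truncation.* For $x\in\mathcal N$ let $q_m=N|a_m^Hx|^2$. Split $\mathcal A_j(xx^H)=u^j(x)+t^j(x)$, where
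$$u^j_m(x)=\min(q_m,\Lambda)/N,\qquad t^j_m(x)=(q_m-\Lambda)_+/N.$$
With the required probability,
$$\|t^j(x)\|_1\le C,\qquad\sqrt s\,\|u^j(x)\|\le C\qquad(x\in\mathcal N).\tag{18}$$
The first bound is (P4) for $q_m/2$. For the second, the variables $\min(q_m,\Lambda)^2$ have mean at most 2. By Hoeffding's inequality their average exceeds 3 with probability at most $e^{-2K/\Lambda^4}\le e^{-20N}$.

*3) Two truncated parts.* Put $B_j(x)=s\mathcal A_j^Hu^j(x)-\mathcal E(xx^H)$. Fix $H\in\mathbb H$, and set $\nu=\|H\|_F+|\operatorname{tr}H|$ and $w_m=(N+1)a_m^HHa_m$. By (P1),
$$\langle B_j(x),H\rangle=\frac1K\sum_{m\in J_j}\big(\min(q_m,\Lambda)w_m-\mathbb E\,q_mw_m\big).$$
By (P2) and Cauchy–Schwarz, its mean is at most $Ce^{-\Lambda/4}\nu$ in absolute value. For integers $p\ge2$, the same tools give
$$\mathbb E|\min(q_m,\Lambda)w_m|^p\le\Lambda^{p-2}(\mathbb Eq_m^4)^{1/2}(\mathbb Ew_m^{2p})^{1/2}\le p!\,\Lambda^{p-2}(C\nu)^p.$$
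Bernstein's inequality [20, Thm. 2.10] now shows that, except with probability $2e^{-20N}$,
$$|\langle B_j(x),H\rangle|\le C\nu\big(N^{-5}+\sqrt{N/K}+\Lambda N/K\big)\le C\theta\nu.\tag{19}$$

Taking $H=vv^H$ for $v\in\mathcal N$ and using (P5), we get $\|B_j(x)\|\le C\theta$. Thus $H_j(x)=\mathcal E^{-1}B_j(x)$ satisfies
$$\|H_j(x)\|\le C\theta,\qquad|\operatorname{tr}H_j(x)|=\frac{|\operatorname{tr}B_j(x)|}{N+1}\le C\theta\qquad(x\in\mathcal N).\tag{20}$$
This event depends only on the $j$th half. Condition on a first half satisfying (20), and apply (19) to the second half with $H=H_1(x)$. Here $\nu\le C\theta\sqrt N$, so
$$|\langle H_1(x),B_2(v)\rangle|\le C\gamma\qquad(x,v\in\mathcal N).\tag{21}$$

*4) A truncated part and a tail.* Under the same conditioning, the entries of $w=\mathcal A_2(H_1(x))$ are independent. By (P3) and (20), the variables $\xi_m=Nw_m^2/(C\theta)^2$ satisfy $\mathbb Ee^{\xi_m}\le2$.

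Apply (P4) with $r=\Lambda$, and note that $(\sqrt\xi-\sqrt\Lambda)_+^2\le(\xi-\Lambda)_+$. This gives $w=w'+w''$ with $\|w'\|_\infty\le C\theta\sqrt{\Lambda/N}$ and $\|w''\|\le C\theta$. Hence, for all $x\in\mathcal N$ and all $t\in\mathbb R^K$,
$$s\,|\langle H_1(x),\mathcal A_2^Ht\rangle|\le C\gamma\big(\|t\|_1+\sqrt s\,\|t\|\big).\tag{22}$$
The same holds with the halves exchanged.

*5) Two tails.* Let $k=\lceil2\log N\rceil$. By (P2), except with probability $2N^{-6}$, we have $|a_m^Ha_l|^2\le\Lambda/N$ for all distinct $m,l\in J_1$. Condition on such a first half. For every $k$-set $U\subset J_1$, Gershgorin's theorem applied to the Gram matrix gives $\|\sum_{m\in U}A_m\|\le2$.

For a $k$-set $U'\subset J_2$, (P2) and independence therefore yield
$$\mathbb E\exp\Big(\frac N4\sum_{m\in U,\,l\in U'}|a_m^Ha_l|^2\Big)\le2^{k^2}.$$
There are at most $K^{2k}\le e^{2k^2}$ pairs $(U,U')$. So, except with probability $e^{-k^2}$, all these double sums are at most $16k^2/N$.

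For $t\ne0$, the vector $(|t_m|)_m/(\|t\|_1+k\|t\|)$ has entries in $[0,1/k]$ with sum at most 1. It is thus a convex combination of vectors $\mathbf 1_U/k$ with $|U|\le k$. It follows that
$$s^2|t^T\Gamma t'|\le17\gamma^2\big(\|t\|_1+k\|t\|\big)\big(\|t'\|_1+k\|t'\|\big).$$
Now $\gamma\le C$ and $\gamma k^2=\sqrt s\,\theta k^2\le C\sqrt s$. Hence, whenever $\|t\|_1,\|t'\|_1\le C$,
$$s^2|t^T\Gamma t'|\le C\gamma\big(1+\sqrt s\,\|t\|+\sqrt s\,\|t'\|\big).\tag{23}$$

*6) Conclusion.* Expand $X$ by (P5). Let $u,t,B$ be the corresponding linear combinations of $u^1(x),t^1(x),B_1(x)$. Then
$$\mathcal A_1X=u+t,\qquad\Delta_1X=B+s\mathcal A_1^Ht.$$
By (18), $\|t\|_1\le C$ and $\sqrt s\|u\|\le C$. Thus $\|\mathcal A_1X\|\le C$ and $\sqrt s\|t\|\le\sqrt s\|\mathcal A_1X\|+C$.

Treat $V$ and the second half in the same way. The inner product in (5) splits into four terms, bounded by (21), the two versions of (22), and (23). ∎

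### E. Proof of Theorem III.1

Work on the events of the Appendix and, when $M\ge N^{3/2}$, of Lemma III.4.

*1) Lower bounds.* Insert $\sigma=C\sqrt M/N$ and $b=41M/N$ into Lemmas III.2 and III.3. This gives
$$\delta\ge\frac{c}{1+M^{3/2}/N^{5/2}},\qquad\kappa(F)\ge\frac{c\,N^2/M}{1+M^2/N^3},$$
and $\kappa(F)\ge cN^2/M$ for PSD filters. Together with $\kappa(F)\ge1$, these are all the stated lower bounds.

*2) Upper bounds.* The zero filter has concentration constant 2. For $M\ge N^{3/2}$, equations (4) and (5) give
$$\delta(F_0)\le Cs^{3/2}/\sqrt N\le CN^{5/2}/M^{3/2}.$$
This proves (i).

By (25) in the Appendix, $\kappa(I)\le CN^2/M$. This proves (iii). It also proves (ii) for $M\le C_1N^{3/2}$, for any fixed $C_1$.

Suppose $M\ge C_1N^{3/2}$, and let $H\in\mathbb H$ have rank at most 2 and $\|H\|_F=1$. Put $\gamma=s/\sqrt N$ and $\eta^2=\langle(\mathcal S_1+\mathcal S_2)H,H\rangle$, with $\eta\geq0$. Lemma III.4 gives $\eta^2\le Cs$. With (4), it also gives an absolute constant $C_2$ such that the form of $F_\beta$ satisfies
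$$\big|\phi(H)-\langle\mathcal EH,H\rangle-\beta\eta^2\big|\le C_2\gamma(1+\eta)\le C_2\gamma+\tfrac14+C_2^2\gamma^2\eta^2.$$
Choose $C_1$ so that $C_2\gamma\le1/4$, and take $\beta=C_2^2\gamma^2$. Since $1\le\langle\mathcal EH,H\rangle\le3$,
$$\tfrac12\le\phi(H)\le\tfrac72+2\beta\eta^2\le C(1+s^3/N).$$
Therefore $\kappa(F_\beta)\le C(1+N^5/M^3)$, which completes (ii). ∎

### F. Proof of Theorem IV.1

*1) Embedding.* We use Milman's form of Dvoretzky's theorem [15, Sec. 7]. Suppose a norm on $\mathbb C^D$ is dominated by the Euclidean norm and has mean $\mu$ on the unit sphere. Then for every $N\le c\eta^2\mu^2D$, there is an $N$-dimensional complex subspace on whose unit sphere the norm lies between $(1-\eta)\mu$ and $(1+\eta)\mu$.

Apply this with $\eta=\delta/20$ to the norm $(\operatorname{tr}(XX^H)^2)^{1/4}$ on $\mathbb C^{n\times n}$. Here $D=n^2$ and $\mu\ge n^{-1/4}$. After rescaling, we obtain $n\le C_\delta N^{2/3}$ and a linear map $\mathcal L:\mathbb C^N\to\mathbb C^{n\times n}$ such that
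$$P(x):=\operatorname{tr}\big[(\mathcal Lx\,(\mathcal Lx)^H)^2\big]\quad\text{satisfies}\quad\big|P(x)-\|x\|^4\big|\le\tfrac\delta4\|x\|^4.\tag{24}$$

*2) Measurements.* Let $X=\mathcal Lx$. By (6), each of $XX^H$ and $X^HX$ is a fixed linear function of $r$ products of the form $(p^Hx)\overline{(q^Hx)}$. Each product is a linear function of four intensities:
$$(p^Hx)\overline{(q^Hx)}=\frac14\sum_{k=0}^3i^k\,\big|p^Hx+i^kq^Hx\big|^2.$$
This gives $M=8r\le C_{\delta,\varepsilon}N^{2\omega/3+\varepsilon}$ sampling vectors and a real-linear map $\mathcal W$ with
$$\mathcal W\mathcal A(xx^H)=(XX^H,X^HX).$$
Let $F=\mathcal W^T\mathcal W\succeq0$, where the adjoint is taken for the real Frobenius inner product. With $V=\mathcal Lv$,
$$\phi(xx^H,vv^H)=\operatorname{tr}(XX^HVV^H)+\operatorname{tr}(X^HXV^HV).$$

*3) Polarization.* Let $x,v$ be unit vectors, and let $\zeta$ be uniform on the unit circle. Expansion gives
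$$\mathbb E\,P(x+\zeta v)=P(x)+P(v)+2\phi(xx^H,vv^H),$$
$$\mathbb E\,\|x+\zeta v\|^4=2+2\langle\mathcal E(xx^H),vv^H\rangle\le6.$$
Subtracting and applying (24), we get
$$2\,\big|\phi(xx^H,vv^H)-\langle\mathcal E(xx^H),vv^H\rangle\big|\le\tfrac\delta4(6+2).$$
Hence $\delta(F)\le\delta$. ∎

## VI. Conclusion

Uniform concentration of the plain backprojection needs order $N^2$ measurements for every sampling system. For Gaussian sampling, a fixed filter lowers this to order $N^{5/3}$, and no linear reconstruction does better. The same threshold decides whether any quadratic loss in the residuals is well conditioned at every signal. Designed sampling reaches the exponent $2\omega/3$.

We have not determined the optimal exponent for designed sampling. We also make no claim about the running time or noise sensitivity of these filters.

## Appendix: Estimates for the Gaussian Model

Let $C_0N\le M\le c_0N^2$. Each of the following holds with probability at least $1-CN^{-2}$.

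*1) The frame bound.* By (P2), for a fixed unit $x$ we have $\sum_mN|a_m^Hx|^2\le20M$ except with probability $2^Me^{-10M}$. A union bound and (P5) give $\|\sum_mA_m\|\le40M/N$. We may therefore take $b=41M/N$.

*2) The Gram matrix.* We use [13, Lemma 2.1], with its parameter $\beta=4$. Let $\Theta$ be the matrix of squared inner products of $M$ independent uniform unit vectors in $\mathbb R^d$. Then
$$\|\Theta-\mathbb E\Theta\|\le C\big(1/d+\sqrt M/d+M/d^2\big)$$
outside an event $\Omega$ of probability at most $M^{-4}+2e^{-cM}$.

Identify $\mathbb C^N$ with $\mathbb R^{2N}$, so that $\Theta_{ml}=(\operatorname{Re}a_m^Ha_l)^2$. Given $A=(A_1,\dots,A_M)$, the phases of the $a_m$ are independent and uniform. Hence
$$G-(1-1/N)I=2\,\mathbb E[\Theta-\mathbb E\Theta\mid A].$$
Since $\|\Theta-\mathbb E\Theta\|\le M$ always,
$$\|G-I\|\le C\sqrt M/N+2M\Pr(\Omega\mid A).$$
By Markov's inequality, $\Pr(\Omega\mid A)\le1/(MN)$ except with probability $CN^{-2}$. We may thus take $\sigma=C\sqrt M/N$, which is at most $1/2$ when $c_0$ is small.

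*3) The identity filter.* For all $H\in\mathbb H$ of rank at most 2 with $\|H\|_F=1$,
$$cM/N^2\le\|\mathcal AH\|^2\le C.\tag{25}$$
The upper bound follows from $\langle A_m,H\rangle=\langle Q_m,H\rangle+\operatorname{tr}H/N$ and $\|G\|\le3/2$.

For the lower bound we follow the $\ell_1$ argument of [3]. By (P1) and (P2), $w=Na^HHa$ has $\mathbb Ew^2\ge1/2$ and bounded subexponential norm. Hölder's inequality gives $\mathbb E|w|\ge c_1>0$. For fixed $H$, Bernstein's inequality then yields $\frac NM\|\mathcal AH\|_1\ge c_1/2$ except with probability $2e^{-cM}$.

By the frame bound, $\frac NM\|\mathcal AZ\|_1\le40\|Z\|_*\le80\|Z\|_F$ for Hermitian $Z$ of rank at most 4. The matrices $H$ in question have a $(c_1/320)$-net of size $e^{CN}$ in the Frobenius norm. If $C_0$ is large, a union bound gives $\frac NM\|\mathcal AH\|_1\ge c_1/4$ for all of them. Cauchy–Schwarz completes the proof of (25). ∎
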